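# Hazard estimation with a mismeasured covariate: unspecified baseline and parametric rates for non-smooth relative risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportional hazards model with a parametric relative risk $f_\beta(Z)$, when $Z$ has an unknown density and is observed with an additive error of known law. Martin-Magniette and Taupin bounded the estimation risk for a parametric baseline, in terms of the smoothness of $z\mapsto f_\beta(z)$. We improve their theorem in two ways. First, the baseline is left unspecified, and its integral is estimated uniformly at the same rate as $\beta$. Second, the rate depends only on the smoothness of the coefficients of a polynomial equation satisfied by $f_\beta$. These coefficients can be entire even when $f_\beta$ has kinks or jumps. Under Gaussian errors, we obtain $\sqrt n$-consistent and asymptotically Gaussian estimators in the four examples where the earlier bounds are slower than every power of $n$, and in Cox models with an unknown change point. A lower bound shows that the exponent obtained for ordinary smooth errors cannot be improved for general relative risks.

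*Keywords:* censoring, change point, deconvolution, errors in variables, semiparametric estimation.

*MSC:* 62N02, 62G05, 62G20.

## 1. Introduction

Let $T$ be a failure time whose cumulative hazard, given a real covariate $Z$, is
$$\Lambda^0(t)\,f_{\beta^0}(Z),\qquad 0\le t\le\tau .$$
The relative risk is known up to $\beta^0\in\mathbb R^m$. The cumulative baseline hazard $\Lambda^0$ and the density $g$ of $Z$ are unknown. We observe $n$ independent copies of
$$X=\min(T,C),\qquad D=\mathbf 1_{T\le C},\qquad U=Z+\varepsilon,$$
where $C$ is a censoring time and $\varepsilon$ has a known density $f_\varepsilon$. The goal is to estimate $(\beta^0,\Lambda^0)$.

### 1.1. Earlier results and ideas

For $f_\beta(z)=e^{\beta z}$, corrected scores give $\sqrt n$-consistent estimators with a nonparametric baseline (Nakamura 1992; Kong and Gu 1999; Kukush and Chernova 2017). Xu, Li and Song (2016) derive locally efficient estimating equations for Cox regression. Wang et al. (2017) treat the excess relative risk $1+\beta z$ with an instrumental variable.

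For other relative risks, Zucker (2005) needs a model for the law of $Z$ given $U$, and Zucker et al. (2013) use an approximate correction of the score. Agami, Zucker and Spiegelman (2018a,b) compare several corrections in the Cox model with a change of slope, taking $Z$ to be Gaussian.

The closest work is that of Martin-Magniette and Taupin (2006), called MT below. It parallels the regression results of Butucea and Taupin (2008). MT allow a general $f_\beta$ and an unknown $g$, but need a parametric baseline. Their Theorem 3.1 bounds the risk through the decay of the Fourier transforms of $Wf_\beta$, $Wf_\beta^2$ and their derivatives in $\beta$, where $W$ is a weight. With Gaussian errors, the resulting bounds for their Examples 5, 6, 7 and 10 have the form $\exp\{-c(\log n)^{\gamma}\}$ with $\gamma\le1/2$.

We borrow the cut-off deconvolution of weighted functions from MT. We also borrow the idea of replacing a curve, or a union of curves, by a polynomial that vanishes on it. This is familiar in adjusted least squares fitting (Kukush, Markovsky and Van Huffel 2004; Shklyar 2016; González-Sanz et al. 2025), where both coordinates are seen with additive noise. Removing a latent law by an annihilating operator is also the principle of functional differencing (Bonhomme 2012).

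### 1.2. Results

Suppose that $P_\beta(z,f_\beta(z))=0$, where $P_\beta(z,\lambda)$ is a polynomial in $\lambda$. In the time scale $s=\Lambda^0(t)$, the conditional survival function solves
$$P_{\beta^0}(z,-\partial_s)\,e^{-sf_{\beta^0}(z)}=0 .$$
Only the coefficients of $P_\beta$ appear in this operator. If $f_\beta$ switches between two smooth formulas, we can take their sum and their product as coefficients, and no singularity is left to deconvolve.

The difficulty is that the equation is written in an unknown time scale. Integrating it also produces unknown constants, which involve the non-smooth function $f_{\beta^0}$ itself. The main step of the paper, Lemma 7.1, shows that the equation determines $\beta^0$, the time scale and these constants jointly, with a bounded inverse. It leads to the first two results below.

1. Theorem 3.1 gives a risk bound for $(\beta^0,\Lambda^0)$ with an unspecified baseline, for any polynomial $P_\beta$. Degree one already gives the exponents of MT.
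2. Theorem 4.1 and Corollary 5.1 give the parametric rate and a Gaussian limit for piecewise polynomial, rational or exponential relative risks, including under Gaussian errors.
3. Theorem 6.1 shows that the exponent $(2a-1)/(2\alpha)$ of MT is optimal over their smoothness class.

We do not claim semiparametric efficiency, and we do not study the numerical computation of the estimators.

Section 2 lists the assumptions, and Sections 3 and 4 study the two estimators. Section 5 contains examples and Section 6 the lower bound. Proofs are in Section 7 and the Appendix.

## 2. Model, assumptions and notation

**Notation.** We write $\phi^*(u)=\int e^{iuz}\phi(z)dz$ and $e_y(z)=e^{iyz}$. Set
$$N(t)=\mathbf 1_{X\le t,\,D=1},\quad Y(t)=\mathbf 1_{X\ge t},\quad G(t)=\mathbb P(C\ge t),\quad S(t)=e^{-H(t)}=\mathbb P(T\ge t).$$
The sample means of $N$ and $Y$ are $\bar N$ and $\bar Y$. The letters $K$ and $c$ denote positive constants that may change from line to line.

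Fix a finite measure $\nu$ with support $\mathbb R$ and an atom at $0$. Unless stated otherwise, $\nu$ is a unit mass at $0$ plus $\exp(-e^{|y|})dy$. We regard the complex space $\mathbb H=L^2(\nu)$ as a real Hilbert space, and put $\Pi x=\operatorname{Re}x(0)$ for $x\in\mathbb H$. An expression containing the free variable $y$ is read as an element of $\mathbb H$.

A function on $[0,\tau]$ is *regulated* if it is a uniform limit of step functions. Let $\mathbb D$ and $\mathbb D(\mathbb H)$ be the spaces of real and $\mathbb H$-valued regulated functions vanishing at $0$, with the supremum norm $\|\cdot\|_\infty$.

**Model assumptions.** To cover jumps at unknown places, we let the relative risk $f_{\beta,\xi}$ depend on a nuisance parameter $\xi$ in a compact metric space $\Xi$. Usually $\Xi$ is a single point and $\xi$ is omitted. Put $f^0=f_{\beta^0,\xi^0}$.

- **(A1)** The variables $\varepsilon$, $C$ and $(T,Z)$ are independent, $G(\tau)>0$ and $g\in L^2(\mathbb R)$. For $t\le\tau$, $\mathbb P(T\ge t\mid Z)=\exp\{-\Lambda^0(t)f^0(Z)\}$. The function $\Lambda^0$ is absolutely continuous, and $0<\Lambda^0(\tau)\le\bar\Lambda$ for a known $\bar\Lambda$.
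- **(A2)** The density $f_\varepsilon$ is bounded, and $f_\varepsilon^*$ has no zero.
- **(A3)** The point $\beta^0$ is interior to a compact convex set $\mathbb B$. For all $(\beta,\xi)$, $f_{\beta,\xi}(Z)>0$ a.s. and $|f_{\beta,\xi}|\le\bar f$, with $\bar f$ finite and measurable. If $(\beta_j,\xi_j)\to(\beta,\xi)$, then $f_{\beta_j,\xi_j}\to f_{\beta,\xi}$ Lebesgue-a.e.
- **(A4)** If $f_{\beta,\xi}(Z)=\kappa f^0(Z)$ a.s. for a constant $\kappa$, then $\beta=\beta^0$ and $\kappa=1$.

Assumption (A4) is needed because a constant factor can be moved into the baseline.

**The polynomial relation.** Choose $k\ge1$ and real functions $p_{\beta,l}$ such that
$$P_\beta(z,\lambda)=\sum_{l=0}^kp_{\beta,l}(z)\lambda^l\quad\text{satisfies}\quad P_\beta(z,f_{\beta,\xi}(z))=0\quad\text{for all }\beta,\xi,z. \tag{2.1}$$
Choose also a weight $W\ge0$ such that the measure $\mu(dz)=W(z)g(z)dz$ is nonzero.

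- **(A5)** The maps $\beta\mapsto p_{\beta,l}(z)$ are $C^1$. They and their partial derivatives are bounded by a function $\bar p(z)$, with $W\bar p\in L^1(\mathbb R)$ and $\int\bar p\,(1+f^0)\,d\mu<\infty$. Moreover $p_{\beta^0,k}>0$ $\mu$-a.e.
- **(A6)** The $m+1$ functions $f^0\partial_\lambda P,\ \partial_{\beta_1}P,\dots,\partial_{\beta_m}P$, evaluated at $(\beta^0,z,f^0(z))$, are linearly independent modulo $\mu$-null sets.
- **(A7)** There is no $\zeta\in\mathbb C\setminus\{0\}$ such that $P_{\beta^0}(z,f^0(z)-\zeta)=0$ for $\mu$-a.e. $z$.

At a simple root, $\partial_\beta P=-\partial_\lambda P\,\partial_\beta f$. Then (A6) says that $1$ and the components of $\partial_\beta\log f$ are linearly independent, which is the usual information condition without measurement error. Assumption (A7) is automatic when $k=1$.

For $h>0$, let $\mathcal N_h$ be the set of models obtained by replacing $(\beta^0,g)$ with $(\beta',g')$, where $|\beta'-\beta^0|\le h$ and $g'$ is a density with $|g'-g|\le hg$.

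## 3. Construction and study of the first estimator

### 3.1. Construction

For a cut-off $u_n$ and an integrable function $\phi$, define
$$\mathcal D\phi(w)=\frac1{2\pi}\int_{|u|\le u_n}\frac{\phi^*(u)\,e^{-iuw}}{f_\varepsilon^*(-u)}\,du .$$
Let $\widehat H(t)=\int_0^td\bar N/\bar Y$ be the Nelson–Aalen estimator. For a bounded function $\psi$, put, with $0/0=0$,
$$\widehat R[\psi](t)=e^{-\widehat H(t)}\,\frac{\sum_i\psi(U_i)Y_i(t)}{\sum_iY_i(t)},\qquad R[\psi](t)=\mathbb E[\psi(U)\mathbf 1_{T\ge t}].$$
We estimate the $\mathbb H$-valued functions
$$M_{\beta,l}(t)=\mathbb E\big[(e_yWp_{\beta,l})(Z)\,\mathbf 1_{T\ge t}\big]\quad\text{by}\quad\widehat M_{\beta,l}(t)=\widehat R\big[\mathcal D(e_yWp_{\beta,l})\big](t).$$

Let $\mathcal L$ be the set of continuous nondecreasing functions $\Lambda$ with $\Lambda(0)=0$ and $\Lambda(\tau)\le\bar\Lambda$. Write $I_\Lambda x(t)=\int_0^tx\,d\Lambda$. For $\theta=(\beta,\Lambda,b)\in\mathbb B\times\mathcal L\times\mathbb H^{k-1}$, set
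$$\Psi(\theta;M)=M_{\beta,k}-M_{\beta,k}(0)+\sum_{l=0}^{k-1}(-I_\Lambda)^{k-l}M_{\beta,l}-\sum_{j=1}^{k-1}b_j\Lambda^j. \tag{3.1}$$
We abbreviate $\Psi=\Psi(\cdot\,;M)$ and $\Psi_n=\Psi(\cdot\,;\widehat M)$. Section 7.1 shows that $\Psi$ vanishes at a point $\theta^0=(\beta^0,\Lambda^0,b^0)$. We use
$$|\theta|_*=|\beta|+\|\Lambda\|_\infty,\qquad\|\theta\|=|\theta|_*+\sum_j\|b_j\|_{\mathbb H}.$$

The function $\Psi$ may have other zeros, for instance when two roots of $P_\beta$ are exchanged. A preliminary estimator selects the right one. Let $\widetilde\Psi_n(\beta,\xi,\Lambda)$ be built like $\Psi_n$, with three changes:

- the relation is $\lambda-f_{\beta,\xi}(z)$, so that $k=1$;
- the weight is $\widetilde W(z)=e^{-z^2}/(1+\bar f(z))$;
- the cut-off in $\mathcal D$ is replaced by the Fejér factor $(1-|u|/\tilde u_n)_+$, where $\int_{|u|\le\tilde u_n}|f_\varepsilon^*|^{-1}=n^{1/4}$.

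Let $\tilde\theta=(\tilde\beta,\tilde\Lambda)$ be taken from a minimizer of $\|\widetilde\Psi_n\|_\infty$. With the sequence $\varphi_n$ defined in (3.3) below, the first estimator $\widehat\theta_1=(\widehat\beta_1,\widehat\Lambda_1,\widehat b_1)$ minimizes
$$\|\Psi_n(\theta)\|_\infty+\sqrt{\varphi_n}\,|\theta-\tilde\theta|_*. \tag{3.2}$$
Both minimizations are understood up to $1/n$. The criteria are continuous on separable spaces, so measurable choices exist.

### 3.2. Asymptotic properties

Let $\Phi$ be a bounded function that dominates $|(Wp_{\beta,l})^*|$ and $|(W\partial_{\beta_j}p_{\beta,l})^*|$ for all $\beta,l,j$. Define
$$B_n=\int\min_{q=1,2}\big\|\Phi(\cdot+y)\mathbf 1_{|\cdot|>u_n}\big\|_q^2\,\nu(dy),\qquad V_n=\int\min_{q=1,2}\Big\|\frac{\Phi(\cdot+y)}{f_\varepsilon^*}\mathbf 1_{|\cdot|\le u_n}\Big\|_q^2\,\nu(dy),$$
$$\varphi_n^2=B_n+(1+V_n)/n. \tag{3.3}$$

**Theorem 3.1.**

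**1)** Under (A1)–(A4), $|\tilde\theta-\theta^0|_*\to0$ in probability.

**2)** Assume (A1)–(A7), $u_n\le n$ and $\varphi_n\to0$. Then there is $h>0$ such that
$$\sup_{\mathcal N_h}\ \mathbb E\big[\,|\widehat\beta_1-\beta'|^2+\|\widehat\Lambda_1-\Lambda^0\|_\infty^2\big]=O(\varphi_n^2).$$

**3)** Suppose in addition that
$$|f_\varepsilon^*(u)|\ge c(1+|u|)^{-\alpha}e^{-\delta|u|^\rho},\qquad\Phi(u)=K(1+|u|)^{-a}e^{-d|u|^r}.$$
Here $\delta>0$ if $\rho>0$ and $d>0$ if $r>0$. We take $\alpha>1/2$ if $\rho=0$, and $a>1/2$ if $r=0$. Then the rates of Table 1 hold.

| Coefficients | Errors | $u_n$ | Bound on $\varphi_n^2$ |
|---|---|---|---|
| $r=0$, $a<\alpha+\frac12$ | $\rho=0$ | $n^{1/(2\alpha)}$ | $n^{-(2a-1)/(2\alpha)}$ |
| $r=0$, $a=\alpha+\frac12$ | $\rho=0$ | $n^{1/(2\alpha)}$ | $n^{-1}\log n$ |
| $r=0$, $a>\alpha+\frac12$ | $\rho=0$ | $n^{1/(2\alpha)}$ | $n^{-1}$ |
| $r=0$ | $\rho>0$ | $(\log n/4\delta)^{1/\rho}$ | $(\log n)^{-(2a-1)/\rho}$ |
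| $r>0$ | $\rho>r$, or $\rho=r$ and $\delta\ge d$ | $(\log n/2\delta)^{1/\rho}$ | $\exp\{-(2d-o(1))(\log n/2\delta)^{r/\rho}\}$ |
| $r>0$ | $\rho<r$, or $\rho=r$ and $\delta<d$ | $n$ | $n^{-1}$ |

*Table 1. The indices $a,d,r$ refer to the coefficients of $P_\beta$.*

To compare with MT, take $P_\beta=f_\beta\lambda-f_\beta^2$. Then $\Phi$ bounds exactly the four functions that appear in their theorem. For $r\le1$, the terms $B_n$ and $V_n$ have the same orders as theirs. In the second row their variance term also grows like $\log n$, although their table omits this factor. For $r>1$ we replace $d$ by an arbitrary smaller number, which affects only lower-order factors in the fifth row.

If the baseline does belong to a family with $\|\Lambda_\gamma-\Lambda_{\gamma^0}\|_\infty\ge c|\gamma-\gamma^0|$, then minimizing $\|\Lambda_\gamma-\widehat\Lambda_1\|_\infty$ estimates $\gamma^0$ at the same rate.

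### 3.3. Consequence: a condition for the parametric rate

Consider the condition
$$\int\big\|\Phi(\cdot+y)/f_\varepsilon^*\big\|_1^2\,\nu(dy)<\infty. \tag{C}$$
Under (C) no cut-off is needed. We then take $u_n=\infty$ and $\varphi_n^2=1/n$. The proof shows that part 2) remains valid with this choice.

## 4. Construction and study of the second estimator

### 4.1. Construction

Under (C), one Gauss–Newton step produces a Gaussian limit. For $\Lambda\in\mathcal L$, $j\ge1$ and an absolutely continuous $x$, integration by parts gives
$$I_\Lambda^jx(t)=x(0)\frac{\Lambda(t)^j}{j!}+\int_0^t\frac{(\Lambda(t)-\Lambda(w))^j}{j!}\,dx(w). \tag{4.1}$$
The right side defines $\Psi$ for every $\Lambda\in\mathbb D$. Let $L:\mathbb R^m\times\mathbb D\times\mathbb H^{k-1}\to\mathbb D(\mathbb H)$ be the derivative of $\Psi$ at $\theta^0$.

Write $L(v,A,b)=L_1A+L_2x$, with $x=(v,b)$, and set
$$L_0=\Pi L_1,\qquad\mathcal P=\mathrm{Id}-L_1L_0^{-1}\Pi,\qquad J=\mathcal PL_2.$$
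We view $J$ as an operator between the Hilbert spaces $\mathbb R^m\times\mathbb H^{k-1}$ and $L^2([0,\tau];\mathbb H)$. Define $\Gamma(L)F=(v,A,b)$ by
$$(v,b)=x=(J^*J)^{-1}J^*\mathcal PF,\qquad A=L_0^{-1}\Pi(F-L_2x). \tag{4.2}$$
Lemma 7.1 shows that both inverses exist.

Let $\overline M_{\beta,l}$ interpolate $\widehat M_{\beta,l}$ linearly on a regular grid of $\lceil n^{1/4}\rceil$ intervals. Let $\widehat L$ be the derivative of $\Psi(\cdot\,;\overline M)$ at $\widehat\theta_1$. The second estimator is
$$\widehat\theta_2=\widehat\theta_1-\Gamma(\widehat L)\Psi_n(\widehat\theta_1),$$
with $\widehat\theta_2=\widehat\theta_1$ if $\Gamma(\widehat L)$ is undefined.

### 4.2. Asymptotic properties

Write $\psi_l=\mathcal D(e_yWp_{\beta^0,l})$ and $M_l=M_{\beta^0,l}$. Define
$$\iota_l(t)=\frac{Y(t)}{G(t)}\Big\{\psi_l(U)-\frac{M_l(t)}{S(t)}\Big\}-M_l(t)\int_0^t\frac{dN-Y\,dH}{GS},$$
$$\iota=-\Gamma(L)\Big[\iota_k-\iota_k(0)+\sum_{l<k}(-I_{\Lambda^0})^{k-l}\iota_l\Big].$$

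**Theorem 4.1.** Under (A1)–(A7) and (C),
$$\sqrt n(\widehat\theta_2-\theta^0)=n^{-1/2}\sum_{i=1}^n\iota^{(i)}+o_p(1)$$
in norm, where $\iota^{(i)}$ is $\iota$ computed from the $i$th observation. This sequence converges weakly to a tight centered Gaussian limit. In particular, $\sqrt n(\widehat\beta_2-\beta^0)\to\mathcal N(0,\Sigma)$ in law, where $\Sigma$ is the covariance matrix of the $\beta$-component of $\iota$.

## 5. Examples

An *exponential polynomial* is a real-valued finite sum $\sum_ic_i(\beta)z^{n_i}e^{\gamma_i(\beta)z}$, where the $c_i$ and $\gamma_i$ are complex $C^1$ functions of $\beta$. A *branch* is a ratio of two exponential polynomials, with a positive denominator.

**Corollary 5.1.** Assume (A1)–(A4), $\bar f(z)\le Ke^{K|z|}$, and $|f_\varepsilon^*(u)|\ge ce^{-\delta u^2}$ for some $\delta>0$. Suppose that each value $f_{\beta,\xi}(z)$ is one of the values at $z$ of $k$ branches $f_{\beta,1},\dots,f_{\beta,k}$. Suppose also that:

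(i) the branches are pairwise distinct at $\beta^0$;

(ii) each $f_{\beta^0,j}(Z)$ equals $f^0(Z)$ with positive probability, or no two branches differ by a constant at $\beta^0$;

(iii) $1$ and the components of $\partial_\beta\log f_{\beta,j(Z)}(Z)|_{\beta=\beta^0}$ are linearly independent, where $j(Z)$ is the index of the branch equal to $f^0(Z)$.

Then (A5)–(A7) and (C) hold with $W(z)=e^{-z^2/(8\delta)}$. Hence $(\widehat\beta_1,\widehat\Lambda_1)$ has quadratic risk $O(1/n)$, and Theorem 4.1 applies.

The condition on $f_\varepsilon^*$ covers every error law considered by MT. In the examples we assume (A1)–(A2) and choose $\mathbb B$ so that $f_\beta(Z)>0$.

**Example 1 (Laplace, indicator and polygonal risks).** These are Examples 5–7 of MT. They have the form $1+\sum_i\beta_iw_i(z)$. Both (A4) and (iii) then reduce to the linear independence of $1,w_1(Z),\dots,w_m(Z)$.

- For $f_\beta(z)=1-\beta+\beta e^{-|z|/2}$, the branches are $1-\beta+\beta e^{\pm z/2}$. The corollary applies if $\beta^0\ne0$.
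- For $f_\beta(z)=1-\beta+\beta\mathbf 1_{|z|\le1}$, the branches are $1$ and $1-\beta$. It applies if $\beta^0\ne0$ and $0<\mathbb P(|Z|\le1)<1$.
- In the polygonal risk, the $w_i$ are $z$, $(z-z_1)_+$ and $|z-z_2|^3$, up to additive constants, with $z_1<z_2$. There are three polynomial branches. The corollary applies if $\beta_2^0\beta_3^0\ne0$ and $Z$ falls in each of the three intervals with positive probability.

**Example 2 (Cauchy risk).** Example 10 of MT is $f_\beta(z)=1/(1+\beta^2z^2)$, with $\mathbb B\subset(0,\infty)$. There is one branch, and $P_\beta=(1+\beta^2z^2)\lambda-1$. Assumptions (A4) and (iii) hold for every density $g$. The remaining examples of MT also have one branch, so the corollary frees them from the parametric baseline whenever (A4) and (iii) hold.

**Example 3 (Cox model with a change of slope).** Let
$$f_\beta(z)=\exp\{\beta_1z+\beta_2(z-\beta_3)_+\},$$
with $\beta_2^0\ne0$ and $0<\mathbb P(Z>\beta_3^0)<1$. The branches are $e^{\beta_1z}$ and $e^{(\beta_1+\beta_2)z-\beta_2\beta_3}$. Condition (iii) holds because $1$, $Z$, $(Z-\beta_3^0)_+$ and $\mathbf 1_{Z>\beta_3^0}$ are linearly independent.

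For (A4), suppose that $\log f_\beta-\log f^0$ is a.s. constant. Distinct affine functions agree at one point at most, so the left pieces and the right pieces must agree up to that constant. The left pieces vanish at $0$, so the constant is zero and $\beta=\beta^0$.

Thus both slopes, the change point and the baseline are estimated at rate $\sqrt n$, with no model for $g$.

**Example 4 (Cox model with a jump).** Let $f_{\beta,\xi}(z)=\exp\{\beta_1z+\beta_2\mathbf 1_{z>\xi}\}$, with $\beta_2^0\ne0$ and $0<\mathbb P(Z>\xi^0)<1$. The same argument gives the parametric rate for $(\beta_1,\beta_2,\Lambda^0)$, although $\xi^0$ is unknown. No rate is claimed for $\xi^0$.

**Example 5 (algebraic risks and arbitrarily smooth errors).** Suppose that the $p_{\beta,l}$ are polynomials in $z$ of bounded degree, and that $\bar f$ grows polynomially. Let $W$ be the square of a nonzero real function whose Fourier transform is smooth and compactly supported. Then $\Phi$ can be taken with compact support, and (C) holds under (A2) alone if the tails of $\nu$ are light enough.

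For instance, $f_\beta(z)=1+\beta|z|^{1/2}$ with $\beta^0>0$ is covered by $P_\beta=(\lambda-1)^4-\beta^4z^2$. Here (A7) holds because the polynomial identity $(w-\zeta)^4=w^4$ forces $\zeta=0$.

Parameter values at which branches merge, such as $\beta_2^0=0$ in Example 3, are not covered by Corollary 5.1.

## 6. Comment on optimality

The gains in Section 5 come from the relation (2.1). Smoothness alone cannot improve the first row of Table 1, even with a known baseline.

**Theorem 6.1.** Let $1/2<a<\alpha+1/2$. Assume (A2), that $f_\varepsilon^*$ is $C^1$, and that
$$c(1+|u|)^{-\alpha}\le|f_\varepsilon^*(u)|,\qquad|f_\varepsilon^*(u)|+|(f_\varepsilon^*)'(u)|\le K(1+|u|)^{-\alpha}.$$
Take $\Lambda^0(t)=t$ and $C=\tau=1$. There are a one-parameter family $f_\beta$ and a density $g$ satisfying (A1)–(A7), with $k=1$ and $\Phi(u)=K(1+|u|)^{-a}$, such that for every $h>0$
$$\limsup_{n\to\infty}\ n^{(2a-1)/(2\alpha)}\inf_{\widehat\beta}\sup_{\mathcal N_h}\mathbb E(\widehat\beta-\beta')^2>0 .$$

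Laplace errors satisfy these conditions with $\alpha=2$. We do not know whether the fourth and fifth rows of Table 1 are optimal.

## 7. Proofs

### 7.1. The estimating equation and its derivative

Put $\sigma=\Lambda^0(\tau)$ and
$$F_l(s)=\mathbb E\big[(e_yWp_{\beta^0,l})(Z)\,e^{-sf^0(Z)}\big],$$
so that $M_l=F_l\circ\Lambda^0$. By (A5), $F_l$ is $C^1$ on $[0,\infty)$. It is $C^\infty$ on $(0,\infty)$, because $\lambda^je^{-s\lambda}$ is bounded in $\lambda\ge0$, locally uniformly in $s>0$.

Relation (2.1) gives $\sum_l(-\partial_s)^lF_l=0$. Let $I$ denote integration from $0$ in the variable $s$. Then $\sum_l(-I)^{k-l}F_l$ has zero $k$th derivative, so
$$\sum_{l=0}^k(-I)^{k-l}F_l(s)=F_k(0)+\sum_{j=1}^{k-1}b_j^0s^j \tag{7.1}$$
for some $b^0\in\mathbb H^{k-1}$. Since $I_{\Lambda^0}(F\circ\Lambda^0)=(IF)\circ\Lambda^0$, this says that $\Psi(\theta^0)=0$. The same argument applies to every model in $\mathcal N_h$.

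For absolutely continuous $x$, let $\|x\|_{BV}=\|x(0)\|_{\mathbb H}+\int_0^\tau\|x'\|_{\mathbb H}$. By (A5) and dominated convergence, $\beta\mapsto M_{\beta,l}$ is $C^1$ for this norm. By (4.1), $\Psi$ is therefore $C^1$ near $\theta^0$.

**Lemma 7.1.** Under (A1)–(A7), the operator $\Gamma(L)$ is well defined and bounded, and $\Gamma(L)L=\mathrm{Id}$. The map $\Gamma$ is defined near $L$ and is continuous there in operator norm.

*Proof.* **Step 1: the derivative.** Let $\dot F_l$ be $F_l$ with $p_{\beta^0,l}$ replaced by $v^\top\partial_\beta p_{\beta^0,l}$. By (4.1), the derivative of $\Lambda\mapsto I_\Lambda^jM_l$ at $\Lambda^0$, in the direction $A$, is
$$A\,I_{\Lambda^0}^{j-1}M_l-I_{\Lambda^0}^j\big[A\,(F_l'\circ\Lambda^0)\big].$$
In the derivative of $\Psi$, collect the terms in which $A$ stands outside the integrals, including those from $\sum_jb_j^0\Lambda^j$. Differentiating (7.1) shows that they add up to $-A\,(F_k'\circ\Lambda^0)$. Hence
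$$L(v,A,b)=\sum_{l=0}^k(-I_{\Lambda^0})^{k-l}\big[\dot F_l\circ\Lambda^0-A\,(F_l'\circ\Lambda^0)\big]-\dot F_k(0)-\sum_{j=1}^{k-1}b_j(\Lambda^0)^j. \tag{7.2}$$

The function
$$-\Pi F_k'(s)=\int p_{\beta^0,k}\,f^0e^{-sf^0}d\mu$$
is continuous and positive on $[0,\sigma]$. So $L_0=\Pi L_1$ is a Volterra operator of the second kind, with a bounded kernel relative to the atomless measure $d\Lambda^0$. Its Neumann series converges, and $L_0$ is invertible on $\mathbb D$. The series also shows that $L_0^{-1}$ preserves the functions $\omega\circ\Lambda^0$ with $\omega$ continuous.

**Step 2: $L$ is injective.** Suppose that $L(v,A,b)=0$. Applying $\Pi$ and Step 1 gives $A=\omega\circ\Lambda^0$, with $\omega$ continuous on $[0,\sigma]$ and $\omega(0)=0$. The projected equation expresses $\omega\,\Pi F_k'$ as a smooth function plus repeated integrals of the $\omega\,\Pi F_l'$. By induction, $\omega$ is $C^\infty$ on $(0,\sigma)$.

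Write (7.2) in the variable $s$ and apply $(-\partial_s)^k$. This removes the polynomial terms. We use the identity $(-\partial_s)^l(e^{-s\lambda}\omega)=e^{-s\lambda}(\lambda-\partial_s)^l\omega$. For $0<s<\sigma$ it gives
$$\int e^{iyz}e^{-sf^0(z)}\Big\{v^\top\partial_\beta P+f^0(z)\,P_{\beta^0}\big(z,f^0(z)-\partial_s\big)\omega(s)\Big\}\mu(dz)=0,$$
where $\partial_\beta P$ is evaluated at $(\beta^0,z,f^0(z))$.

This holds for $\nu$-a.e. $y$, hence for all $y$ by continuity. By uniqueness of Fourier transforms, the expression in braces vanishes $\mu$-a.e. for each rational $s$. By continuity in $s$, for $\mu$-a.e. $z$ it vanishes on all of $(0,\sigma)$.

By (2.1), $P_{\beta^0}(z,f^0(z)-\zeta)=\zeta Q_z(\zeta)$ for a polynomial $Q_z$. It is nonzero for $\mu$-a.e. $z$, and $Q_z(0)=-\partial_\lambda P$. Thus
$$v^\top\partial_\beta P+f^0(z)\,Q_z(\partial_s)\omega'=0,\qquad\text{and so}\qquad Q_z(\partial_s)\omega''=0. \tag{7.3}$$

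The polynomials $Q$ with $Q(\partial_s)\omega''=0$ form an ideal of $\mathbb C[\zeta]$. If $\omega''\not\equiv0$, its generator is nonconstant and divides $\mu$-almost every $Q_z$. These polynomials then have a common root. Assumption (A7) excludes a nonzero root, and (A6) excludes the root $0$.

Therefore $\omega(s)=\kappa s$, and (7.3) becomes $v^\top\partial_\beta P=\kappa f^0\partial_\lambda P$. By (A6), $v=0$ and $\kappa=0$. Finally $\sum_jb_j(\Lambda^0)^j=0$ forces $b=0$, since the range of $\Lambda^0$ is a nondegenerate interval.

**Step 3: the inverse is bounded.** For each $x$, the function $Jx$ is continuous in $t$. If it vanishes in $L^2$, then $L_1A+L_2x=0$ with $A=-L_0^{-1}\Pi L_2x$. Step 2 gives $x=0$, so $J$ is injective.

Consider the closed subspace $\{v=0,\ \Pi b_1=\dots=\Pi b_{k-1}=0\}$, which has finite codimension. On it, $Jx=-\sum_jb_j(\Lambda^0)^j$. The powers of $\Lambda^0$ are linearly independent in $L^2[0,\tau]$, so $J$ is bounded below on this subspace.

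It follows that $J$ has closed range. Being injective, it is bounded below, and $J^*J$ is invertible. Since $\mathcal PL_1=0$, formula (4.2) gives $\Gamma(L)L=\mathrm{Id}$. Continuity of $\Gamma$ follows from continuity of operator inversion. $\square$

For a model in $\mathcal N_h$, let $\Psi'$ denote its population map and $\theta'=(\beta',\Lambda^0,b')$ the zero given by (7.1).

**Lemma 7.2.** There are $r_0,c,h>0$ such that, for every model in $\mathcal N_h$,
$$\|\Psi'(\theta)\|_\infty\ge c\|\theta-\theta'\|\qquad\text{whenever }|\theta-\theta^0|_*\le r_0 .$$
No restriction is placed on $b$.

*Proof.* Let $|\theta-\theta^0|_*\le r_0$ and $\|\check\theta-\theta^0\|\le r_0$. Then
$$\Psi(\theta)-\Psi(\check\theta)=\{\Psi(\beta,\Lambda,\check b)-\Psi(\check\theta)\}-\sum_j(b_j-\check b_j)\Lambda^j.$$
Since $\Psi$ is $C^1$, this differs from $L(\theta-\check\theta)$ by $o(1)\|\theta-\check\theta\|$ as $r_0\to0$. By Lemma 7.1, for small $r_0$,
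$$\|\Psi(\theta)-\Psi(\check\theta)\|_\infty\ge2c\|\theta-\check\theta\|. \tag{7.4}$$

Put $f'=f_{\beta',\xi^0}$. Changing the model changes $M_{\beta,l}$ and $\partial_\beta M_{\beta,l}$, in the norm $\|\cdot\|_{BV}$, by at most
$$K\int\bar p\,\Big\{h+\int_0^\sigma\big|f'e^{-sf'}-f^0e^{-sf^0}\big|\,ds\Big\}d\mu .$$
The inner integral is at most $2$. By (A3) and dominated convergence, the bound tends to $0$ with $h$, uniformly over $\mathcal N_h$.

The difference $\Psi'-\Psi$ does not depend on $b$. So its supremum and its Lipschitz constant on $\{|\theta-\theta^0|_*\le r_0\}$ tend to $0$ with $h$. Applying (7.4) to $(\theta',\theta^0)$ shows that $\theta'\to\theta^0$ uniformly. Applying it to $(\theta,\theta')$ proves the lemma for small $h$. $\square$

### 7.2. Proof of Theorem 3.1

Let $\Omega_n=\{\bar Y(\tau)\ge G(\tau)S(\tau)/2\}$. For small $h$, $S(\tau)$ is bounded below on $\mathcal N_h$. Hoeffding's inequality gives $\mathbb P(\Omega_n^c)\le e^{-cn}$, and the constants in Lemma 8.1 are uniform on $\mathcal N_h$.

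**Consistency.** We prove that for each $r_0>0$ there is $h>0$ with
$$\sup_{\mathcal N_h}\mathbb P\big(|\tilde\theta-\theta^0|_*>r_0/6\big)=O(1/n). \tag{7.5}$$
The population version of $\widetilde\Psi_n$ is
$$\widetilde\Psi(\beta,\xi,\Lambda)(t)=\mathbb E\Big[(e_y\widetilde W)(Z)\int_0^te^{-\Lambda^0(w)f^0(Z)}\big\{f_{\beta,\xi}(Z)\,d\Lambda(w)-f^0(Z)\,d\Lambda^0(w)\big\}\Big].$$
It vanishes at $(\beta^0,\xi^0,\Lambda^0)$.

Suppose that $\|\widetilde\Psi(\beta_j,\xi_j,\Lambda_j)\|_\infty\to0$. Along a subsequence, $(\beta_j,\xi_j)\to(\beta,\xi)$ and $d\Lambda_j$ converges weakly to a measure $\pi$ on $[0,\tau]$. Pass to the limit at $t=\tau$ and at a countable dense set of points that are not atoms of $\pi$. Fourier uniqueness gives, for $g$-almost every $z$, the equality of measures
$$f_{\beta,\xi}(z)\,e^{-\Lambda^0f^0(z)}\,\pi=f^0(z)\,e^{-\Lambda^0f^0(z)}\,d\Lambda^0 .$$
Cancel the exponential and compare total masses. The ratio $f_{\beta,\xi}(Z)/f^0(Z)$ is then constant, so (A4) gives $\beta=\beta^0$ and $\pi=d\Lambda^0$. As $\Lambda^0$ is continuous, $\Lambda_j\to\Lambda^0$ uniformly. Hence $\|\widetilde\Psi\|_\infty$ is bounded away from zero on $\{|\theta-\theta^0|_*>r_0/6\}$.

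It remains to bound $\sup\|\widetilde\Psi_n-\widetilde\Psi\|_\infty$, which has three contributions.

- *Smoothing bias.* The functions $\widetilde W$ and $\widetilde Wf_{\beta,\xi}$ are dominated by $e^{-z^2}$. By (A3), they form a compact subset of $L^2(\mathbb R)$. For each $y$, the Fejér means of their products with $e_y$ therefore converge uniformly in $L^2$. Since $g\in L^2$ and $\nu$ is finite, the bias tends to zero uniformly.
- *Random error.* It is at most $K\int_{|u|\le\tilde u_n}|f_\varepsilon^*(u)|^{-1}\|(\widehat R-R)[e_{-u}]\|_\infty\,du$. By Lemma 8.1, its $L^4$ norm on $\Omega_n$ is $O(n^{-1/4})$.
- *Change of model.* Its effect on $\widetilde\Psi$ tends uniformly to zero with $h$, by dominated convergence.

Markov's inequality now gives (7.5), and part 1) follows.

**Study of the bias.** Let $\phi$ be $e_yWp_{\beta,l}$ or one of its partial derivatives in $\beta$, so that $|\phi^*|\le\Phi(\cdot+y)$. By (A1), $\mathbb E[\mathcal D\phi(U)\mid Z,T]=\phi_n(Z)$, where $\phi_n^*=\phi^*\mathbf 1_{|\cdot|\le u_n}$. Therefore
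$$\big|R[\mathcal D\phi](t)-\mathbb E[\phi(Z)\mathbf 1_{T\ge t}]\big|\le\mathbb E|\phi_n-\phi|(Z)\le K\min_{q=1,2}\big\|\Phi(\cdot+y)\mathbf 1_{|\cdot|>u_n}\big\|_q .$$
The case $q=1$ uses Fourier inversion. The case $q=2$ uses $g\in L^2$ and Plancherel's identity.

**Study of the variance.** Put $v_q(y)=\|\Phi(\cdot+y)\mathbf 1_{|\cdot|\le u_n}/f_\varepsilon^*\|_q^2$ and $v=\min(v_1,v_2)$. We have
$$\|\mathcal D\phi\|_\infty^2\le v_1\le2u_nv_2,\qquad\mathbb E|\mathcal D\phi(U)|^2\le\|f_\varepsilon\|_\infty v_2 .$$
Since $u_n\le n$, it follows that $\mathbb E|\mathcal D\phi(U)|^2\le Kv$ and $\|\mathcal D\phi\|_\infty^2\le Knv$. Under (C) with $u_n=\infty$, both bounds hold with $v=v_1$, and there is no bias.

Fix $p>\max(m,4)$. Lemma 8.1 gives
$$\mathbb E\big[\|(\widehat R-R)[\mathcal D\phi]\|_\infty^p\mathbf 1_{\Omega_n}\big]\le K\,(v(y)/n)^{p/2}.$$
Morrey's inequality states that $\sup_{\mathbb B}|x|^p\le K\int_{\mathbb B}(|x|^p+|\nabla x|^p)$ for $x\in C^1(\mathbb B)$. It allows us to insert a supremum over $\beta$ in the last bound when $\phi=e_yWp_{\beta,l}$.

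Apply Minkowski's inequality in $y$ and add the bias. With $\Delta_n=\max_l\sup_\beta\|\widehat M_{\beta,l}-M_{\beta,l}\|_\infty$, we obtain
$$\mathbb E[\Delta_n^4\mathbf 1_{\Omega_n}]\le K\varphi_n^4,\qquad\sup_\theta\|\Psi_n(\theta)-\Psi'(\theta)\|_\infty\le K_1\Delta_n. \tag{7.6}$$
Here $M$ is computed under the current model, and the second bound uses $\|I_\Lambda\|\le\bar\Lambda$.

**Rate of convergence.** Take $r_0$ from Lemma 7.2. Choose $h\le r_0/6$ small enough for that lemma and for (7.5). Consider the event
$$\Omega_n\cap\{|\tilde\theta-\theta^0|_*\le r_0/6\}\cap\{K_1\Delta_n+1/n\le\sqrt{\varphi_n}\,r_0/3\}.$$
By (7.5), (7.6) and Markov's inequality, its complement has probability $O(\varphi_n^2)$.

Comparing the values of (3.2) at $\widehat\theta_1$ and $\theta'$ gives
$$\|\Psi_n(\widehat\theta_1)\|_\infty+\sqrt{\varphi_n}\,|\widehat\theta_1-\tilde\theta|_*\le K_1\Delta_n+1/n+\sqrt{\varphi_n}\,|\theta'-\tilde\theta|_* .$$
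On the event, this implies $|\widehat\theta_1-\tilde\theta|_*\le2r_0/3$, so Lemma 7.2 applies to $\widehat\theta_1$. The same inequality and the triangle inequality then give
$$c\|\widehat\theta_1-\theta'\|\le2K_1\Delta_n+1/n+\sqrt{\varphi_n}\,\|\widehat\theta_1-\theta'\|. \tag{7.7}$$
For large $n$, the last term is absorbed on the left. Off the event, $|\widehat\theta_1-\theta'|_*$ is bounded. This proves part 2).

**The table.** If $r\le1$, then $\Phi(u+y)\le K(1+|y|)^{|a|}e^{d|y|}\Phi(u)$. If $r>1$, then for each $d'<d$ we have $\Phi(u+y)\le Ke^{K|y|^r}e^{-d'|u|^r}$. All these factors in $y$ are square integrable for $\nu$. Taking $q=2$, the case $r=0$ gives
$$B_n\le Ku_n^{1-2a},\qquad V_n\le K\int_0^{u_n}(1+u)^{2\alpha-2a}e^{2\delta u^\rho}du .$$
For $r>0$ and any $d'<d$,
$$B_n\le Ke^{-2d'u_n^r},\qquad V_n\le K\int_0^{u_n}e^{2\delta u^\rho-2d'u^r}du .$$
Substituting the stated cut-offs proves part 3). $\square$

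### 7.3. Proof of Theorem 4.1

By (7.7), $\|\widehat\theta_1-\theta^0\|=O_p(n^{-1/2})$. We check three further points.

**i) Limit of $\mathbb G_{n,l}=\sqrt n(\widehat M_{\beta^0,l}-M_l)$.** By (C), $\psi_l$ is a bounded $\mathbb H$-valued function, and $R[\psi_l]=M_l$. Expand $\psi_l$ in an orthonormal basis of $\mathbb H$.

The empirical processes of $N(t)$, of $Y(t)$ and of finitely many coordinates of $\psi_l(U)Y(t)$ converge jointly, since the classes are bounded VC classes. By (8.1) with $p=2$, the remaining coordinates have expected squared supremum norm at most $K$ times the tail of the series for $\mathbb E\|\psi_l(U)\|_{\mathbb H}^2$. This tail tends to zero, uniformly in $n$. So the $\mathbb H$-valued processes converge jointly to a tight Gaussian limit.

Since $G(\tau)S(\tau)>0$, the Nelson–Aalen estimator satisfies, uniformly in $t$,
$$\widehat H(t)-H(t)=\int_0^t\frac{d\bar N-\bar Y\,dH}{GS}+o_p(n^{-1/2})$$
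(van der Vaart and Wellner 1996, Example 3.9.19). Linearizing the product that defines $\widehat R$ gives
$$\mathbb G_{n,l}=n^{-1/2}\sum_i\iota_l^{(i)}+o_p(1),$$
with a joint tight Gaussian limit in the space of regulated functions.

**ii) Expansion of $\Psi_n(\widehat\theta_1)$.** By (C) and dominated convergence, $\mathcal D(e_yW\partial_\beta p_{\beta,l})(w)$ is continuous in $\beta$ as an element of $\mathbb H$, uniformly in $w$. The weights in $\widehat R$ are nonnegative and sum to at most one. Together with Lemma 8.1, this shows that
$$\|\partial_\beta\widehat M_{\beta,l}-\partial_\beta M_{\beta^0,l}\|_\infty=o_p(1), \tag{7.8}$$
uniformly for $\beta$ between $\beta^0$ and $\widehat\beta_1$. Hence
$$\sqrt n\big(\widehat M_{\widehat\beta_1,l}-M_{\widehat\beta_1,l}\big)=\mathbb G_{n,l}+o_p(1).$$

The operators $I_\Lambda^j$, $\Lambda\in\mathcal L$, are uniformly bounded. As $\Lambda\to\Lambda^0$, they converge to $I_{\Lambda^0}^j$ on step functions, hence uniformly on compact sets of regulated functions. Tightness in i) gives $(I_{\widehat\Lambda_1}^j-I_{\Lambda^0}^j)\mathbb G_{n,l}=o_p(1)$.

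Since (3.1) is affine in $M$ and $\Psi$ is differentiable, we conclude that
$$\Psi_n(\widehat\theta_1)=L(\widehat\theta_1-\theta^0)+\Psi_n(\theta^0)+o_p(n^{-1/2}). \tag{7.9}$$

**iii) $\widehat L\to L$ in operator norm, in probability.** The linear interpolants of the absolutely continuous function $M_l$ converge to it in $\|\cdot\|_{BV}$. Therefore
$$\|\overline M_{\widehat\beta_1,l}-M_l\|_{BV}\le Kn^{1/4}\|\widehat M_{\widehat\beta_1,l}-M_l\|_\infty+o(1)=o_p(1).$$
By (4.1), the derivatives with respect to $(\Lambda,b)$ converge in operator norm. For the derivative with respect to $\beta$, use (3.1), (7.8) and the convergence of $I_{\widehat\Lambda_1}^j$ on fixed continuous functions.

Lemma 7.1 now gives $\Gamma(\widehat L)=\Gamma(L)+o_p(1)$. Combining this with (7.9),
$$\widehat\theta_2-\theta^0=-\Gamma(L)\Psi_n(\theta^0)+o_p(n^{-1/2}).$$
The theorem follows from i). $\square$

### 7.4. Proof of Corollary 5.1

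Write $f_{\beta,j}=n_{\beta,j}/d_{\beta,j}$ with $d_{\beta,j}>0$, and take
$$P_\beta(z,\lambda)=\prod_{j=1}^k\big(d_{\beta,j}(z)\lambda-n_{\beta,j}(z)\big).$$
Its coefficients and their derivatives in $\beta$ are finite sums of terms $c\,z^je^{\gamma z}$, with $c$ and $\gamma$ bounded on $\mathbb B$. So (A5) holds.

The Fourier transform of $Wz^je^{\gamma z}$ is a polynomial in $\gamma+iu$ times $\exp\{2\delta(\gamma+iu)^2\}$. We may thus take $\Phi(u)=Ke^{-3\delta u^2/2}$. Then $\|\Phi(\cdot+y)/f_\varepsilon^*\|_1\le Ke^{3\delta y^2}$, which gives (C).

Distinct analytic branches meet on a countable set, so $f^0(Z)$ is a.s. a simple root. Differentiating $P_\beta(z,f_{\beta,j}(z))=0$ gives $\partial_\beta P=-\partial_\lambda P\,\partial_\beta f_{\beta,j(Z)}$. Hence (iii) implies (A6).

Suppose that (A7) fails for some $\zeta\ne0$. Let $f_{\beta^0,j}$ be a branch that equals $f^0(Z)$ with positive probability. Then $f_{\beta^0,j}-\zeta$ agrees with another branch on a set of positive measure, hence everywhere by analyticity. This is impossible if no two branches differ by a constant. If all branches are used, it makes a finite set of functions invariant under subtraction of $\zeta$, which is also impossible. $\square$

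### 7.5. Proof of Theorem 6.1

**The family.** Put $s=a-1/2$, fix an integer $j_0\ge\max(2,\alpha/s)$, and let $\omega_j=2^{j_0^{\,j}}$. Let $\chi$ be a nonzero smooth function supported in $(1,2)$, with $0\le\chi\le1$. For $|\beta|\le1/4$, define
$$f_\beta(z)=1+\chi(z)\Big\{\beta+c_0\sum_{j\ge1}\omega_j^{-s}\cos(\omega_jz^2)\Big\},$$
with $c_0>0$ so small that $1/2\le f_\beta\le3/2$. Take $\beta^0=0$, the Cauchy density $g$, $W(z)=e^{-z^2}$ and $P_\beta=\lambda-f_\beta$. Since $f_\beta=1$ outside $(1,2)$, assumptions (A1)–(A7) hold.

Consider $\int W\chi\,e^{i(uz\pm\omega_jz^2)}dz$. For $\omega_j\le|u|\le5\omega_j$, it is $O(\omega_j^{-1/2})$ by van der Corput's second derivative estimate. Otherwise the derivative of the phase has modulus at least $\max(\omega_j,|u|)/5$. Integration by parts then gives $O(\max(\omega_j,|u|)^{-p})$ for every $p$. Summing over $j$ shows that $\Phi(u)=K(1+|u|)^{-a}$ is admissible.

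**The alternative.** Let $\langle\cdot\rangle$ denote the mean over a period, and let $T_i$ be the Chebyshev polynomials. For small $\eta>0$, set
$$q(x)=2\sum_{i=1}^{j_0}\langle T_i(\cos-\,\eta)\rangle\cos(ix).$$
Then $q\to0$ uniformly as $\eta\to0$. By orthogonality, $\langle T_i(\cos)(1+q)\rangle=\langle T_i(\cos-\,\eta)\rangle$ for $0\le i\le j_0$. The same identity then holds for every polynomial of degree at most $j_0$. In particular,
$$\langle(\cos+\,\eta)^i(1+q)-\cos^i\rangle=0,\qquad0\le i\le j_0. \tag{7.10}$$

Fix $\omega=\omega_j$. Let $\chi_1$ be smooth and supported in $(1,2)$, with $0\le\chi_1\le1$ and $\chi_1=1$ on the support of $\chi$. Put
$$\beta'=c_0\eta\,\omega^{-s},\qquad g'(z)=g(z)\{1+\chi_1(z)q(\omega z^2)\}/m_\omega,$$
where $m_\omega$ normalizes $g'$. Integration by parts gives $m_\omega=1+O(\omega^{-\alpha})$. For a small fixed $\eta$ and all large $j$, this model belongs to $\mathcal N_h$.

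**The $\chi^2$ distance.** Let $\ell(x,\lambda)$ be the density of $X$ when the hazard is $\lambda$, relative to Lebesgue measure on $[0,1)$ plus a unit mass at $1$. The indicator $D$ is a.s. a function of $X$. For $\lambda\in[1/2,3/2]$, $\ell$ is bounded below and has bounded derivatives in $\lambda$. The function
$$E(x,z)=m_\omega\,g'(z)\,\ell(x,f_{\beta'}(z))-g(z)\,\ell(x,f_0(z))$$
vanishes for $z\notin(1,2)$.

Let $f^-$ be $f_0$ with the series stopped at $j-1$. Since $\omega_{j-1}\le\omega^{1/2}$, its $p$th derivative is $O(\omega^{p/2})$. The terms after $j$ contribute $O(\omega^{-j_0s})=O(\omega^{-\alpha})$.

Expand $\ell$ about $f^-(z)$ up to order $j_0-1$. By (7.10), each order contains a trigonometric polynomial in $\omega z^2$ with mean zero. So $E$ is a remainder $O(\omega^{-\alpha})$, supported in $[1,2]$, plus a fixed finite number of terms
$$A(x,z)\,e^{il\omega z^2},\qquad l\in\mathbb Z\setminus\{0\}.$$
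Here $A$ is smooth in $z$, supported in $(1,2)$, and $\partial_z^pA=O(\omega^{p/2})$. The function $zE(x,z)$ has the same form.

For $|u|\le\omega$, we have $|u+2l\omega z|\ge\omega$ on $(1,2)$. Repeated integration by parts shows that the Fourier transforms of these terms are $O(\omega^{-p})$ on $\{|u|\le\omega\}$, for every $p$. They are also bounded in $L^2$. Plancherel's identity and the bounds on $f_\varepsilon^*$ and $(f_\varepsilon^*)'$ give, uniformly in $x$,
$$\int(1+w^2)\,\big(E(x,\cdot)\star f_\varepsilon\big)^2(w)\,dw=O(\omega^{-2\alpha}).$$

Under $(\beta^0,g)$, the density of $(X,U)$ at $(x,w)$ is at least $c/(1+w^2)$. The $\chi^2$ divergence between the two laws of one observation is therefore $O(\omega^{-2\alpha})$. For $n=\lfloor\omega^{2\alpha}\rfloor$, the divergence between the two samples stays bounded.

When this divergence is bounded, every estimator has risk at least $c(\beta'-\beta^0)^2$ under one of the two laws (Tsybakov 2009, Theorem 2.2). Finally, $(\beta')^2\ge c\,n^{-(2a-1)/(2\alpha)}$. $\square$

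## 8. Appendix

**Lemma 8.1.** Under (A1), for every bounded function $\psi$ and every $p\ge2$,
$$\mathbb E\big[\|\widehat R[\psi]-R[\psi]\|_\infty^p\mathbf 1_{\Omega_n}\big]\le K\Big\{\big(n^{-1}\mathbb E|\psi(U)|^2\big)^{p/2}+n^{1-p}\,\mathbb E|\psi(U)|^p\Big\},$$
where $K$ depends only on $p$ and on a lower bound for $G(\tau)S(\tau)$.

*Proof.* Let $(\zeta_i,X_i)$ be i.i.d., and let $\mathbb P_n$ be their empirical measure. Symmetrize, condition on the data, and order the $X_i$. Doob's and Khintchine's inequalities bound the $p$th moment below by $Kn^{-p}\,\mathbb E(\sum_i|\zeta_i|^2)^{p/2}$. Rosenthal's inequality then gives
$$\mathbb E\sup_t\big|(\mathbb P_n-\mathbb P)(\zeta\mathbf 1_{X\ge t})\big|^p\le K\Big\{\big(n^{-1}\mathbb E|\zeta|^2\big)^{p/2}+n^{1-p}\,\mathbb E|\zeta|^p\Big\}. \tag{8.1}$$
The same bound holds with $\mathbf 1_{X\le t}$.

By (A1), $\mathbb EY=GS$, $H=\int d\,\mathbb EN/\mathbb EY$ and $R[\psi]=(e^{-H}/\mathbb EY)\,\mathbb E[\psi(U)Y]$. Put $\delta_n=\|\bar N-\mathbb EN\|_\infty+\|\bar Y-\mathbb EY\|_\infty$, and write
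$$\widehat H-H=\int\Big(\frac1{\bar Y}-\frac1{\mathbb EY}\Big)d\bar N+\int\frac{d(\bar N-\mathbb EN)}{\mathbb EY}.$$
The function $1/\mathbb EY$ is monotone and bounded. Integrating the second term by parts shows that $\|\widehat H-H\|_\infty\le K\delta_n$ on $\Omega_n$. Consequently, on $\Omega_n$,
$$\|\widehat R[\psi]-R[\psi]\|_\infty\le K\big\|(\mathbb P_n-\mathbb P)(\psi(U)Y)\big\|_\infty+K\delta_n\,\mathbb E|\psi(U)|.$$
Applying (8.1) with $\zeta=\psi(U)$, $\zeta=D$ and $\zeta=1$ finishes the proof. $\square$
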